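\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal Collaboration in Linear Bandits\\ Requires Polynomially Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how often a group of agents must communicate in order to learn as efficiently as one sequential learner. In multi-armed bandits, logarithmically many rounds are enough, and phased algorithms with this communication cost are also standard in linear and kernel bandits. We show that no such algorithm is near-optimal for linear bandits in general. In the $d$-dimensional linear bandit whose arms are the rank-one matrices, agents need $\Theta(\log(d)/\sqrt\eps)$ rounds to find an $\eps$-optimal arm with a near-linear speedup. This is polynomial in $d$ for polynomially small $\eps$. We also determine what fewer rounds can achieve. Up to factors polynomial in $\log(d)/\eps$, the best speedup of $M\le d^{1/4}$ agents with $R$ rounds is $M^{\Theta(\min\{1,R\sqrt\eps/\log d\})}$, and the optimal cost of $R$ batches has an explicit exponent. Over a polynomial range of parameters, the minimax regret per pull is $\Theta(\min\{1,(\log(d)/R)^2\})$. Under an isotropic Gaussian prior, we compute the exact limit of the best achievable reward. The lower bounds allow unlimited messages, and agents may adapt freely between communications.
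\end{abstract}

\section{Introduction}

In collaborative bandit learning, several agents explore in parallel and occasionally pool their observations. The hope is that rare communication costs almost nothing in statistical efficiency. R\'eda, Vakili and Kaufmann \cite{reda} confirmed this for a general weighted model with finitely many arms. Their phased elimination algorithm uses $O(\log(1/\Delta_{\min}))$ rounds, where $\Delta_{\min}$ is the smallest gap, and nearly matches a lower bound for agents that communicate after every pull. In this work, we ask whether the principle survives when arms are described by features. Do logarithmically many rounds always suffice to compete with the best fully sequential learner for the problem at hand?

We show that they do not, and we determine the trade-off that holds instead, in a classical linear bandit. The arms are the unit vectors $v\in\mathbb R^n$. An agent who pulls $v$ observes
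\[
v^\top\Theta v+\mathcal N(0,1),
\]
with independent noise. The unknown symmetric matrix $\Theta$ has operator norm $\|\Theta\|\le1$, which says exactly that all mean rewards lie in $[-1,1]$. This is a linear bandit with features $vv^\top$ in dimension $d=n(n+1)/2$. It is also the kernel bandit with kernel $\langle u,v\rangle^2$. An arm $v$ is \emph{$\eps$-optimal} if $v^\top\Theta v\ge\lmax(\Theta)-\eps$.

All $M$ agents face the same $\Theta$, which is the most favourable case for collaboration. The mixed rewards of \cite{reda} then equal the local ones. Our lower bounds therefore apply to the linear version of their model for every weight matrix.

\paragraph{Related work}
For unstructured arms, Hillel et al.\ \cite{hillel} obtain a speedup of about $\sqrt M$ from one communication, and a near-linear speedup from $O(\log(1/\eps))$ rounds. Tao, Zhang and Zhou \cite{tao} show that the best fixed-time speedup with $R$ rounds is about $M^{1-1/R}$. The round lower bounds of \cite{tao,tuynman} are at most logarithmic. In the weighted model, a constant expected number of rounds gives order-optimal asymptotic regret \cite{shidani}.

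For linear and kernel bandits with fixed arms, phased algorithms use logarithmically many rounds or fewer \cite{fiez,wang,ruan,du}. Their bounds contain a factor $\log K$ for $K$ arms, or an extra factor $d$. They are nearly tight as the error probability vanishes, or for the worst arm set. This leaves open what few rounds cost on a given arm set. Maiti, Xu and Jamieson \cite{maiti} compare adaptive and one-round designs on structured arm sets. The rank-one problem has been studied for a single learner \cite{kotlowski,lattimore,huang}. In particular, Huang et al.\ \cite{huang} use a noisy power method to improve the dependence on the dimension from the generic $n^3$ to $n^2$.

Technically, the closest results concern query complexity. Simchowitz, El Alaoui and Recht \cite{simchowitz} prove that finding a top eigenvector takes $\Omega(\log(n)/\sqrt{\mathrm{gap}})$ matrix--vector products; see also \cite{bakshi}. We borrow their hard distribution and their idea of an induction on truncated likelihood ratios. For arbitrary linear measurements, Kacham and Woodruff \cite{kacham} prove that $\Omega(\log n/\log\log n)$ rounds are needed when each round has $n^{2-\Omega(1)}$ measurements. Neither result covers agents who adapt within a round. Polynomial round lower bounds are known in parallel convex optimization \cite{nemirovski}, where the class of objectives is not linear.

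\paragraph{Contributions}
We prove a lower bound for all collaborative protocols (Theorem~\ref{thm:lb}) and give an algorithm that nearly matches it (Theorem~\ref{thm:ub}). Together they determine the optimal cost of $R$ batches (Corollary~\ref{cor:batch}), the optimal speedup with $R$ rounds (Corollary~\ref{cor:speed}) and the minimax regret (Theorem~\ref{thm:regret}). For both identification and regret, $d^{o(1)}$ rounds can lose a factor $d^{\Omega(1)}$. Theorem~\ref{thm:bayes} gives an exact trade-off for typical instances.

The main new tool is a reduction that measures what local adaptivity is worth. A round in which $M$ agents pull $T$ arms each amounts to about $\lfloor\log M/\log(n^2/T)\rfloor$ steps of a Krylov method. As a by-product, we show that block Krylov methods are round-optimal among all adaptive linear measurement schemes (Theorem~\ref{thm:sketch}). For the top eigenvector, this improves the bound of \cite{kacham} to the sharp order $\log(n)/\sqrt\eps$.

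\paragraph{Notation}
Throughout, $n\ge3$, $\eps\in(0,1]$ and $\ell:=4\log n$. The rate that governs our results is
\[
\rho:=2\operatorname{artanh}\sqrt{\eps/2},\qquad\text{so that}\quad \eps=2\tanh^2(\rho/2)\quad\text{and}\quad\sqrt{2\eps}\le\rho\le2\sqrt\eps .
\]
We write $P:=(\eps^{-1}\log n)^C$. The constant $C$ may differ between statements, and depends only on the slack parameter $\eta$ when there is one. The Euclidean norm is $|\cdot|$. The space $\Sym$ of symmetric matrices carries the inner product $\langle A,B\rangle=\tr(AB)$. For a positive semidefinite operator $Q$ on $\Sym$, we let $\|A\|_Q^2:=\langle A,QA\rangle$.

\section{Collaborative Best-Arm Identification}

An \emph{$(M,R,T)$-protocol} has $M$ agents and at most $R$ rounds. In each round, each agent pulls at most $T$ arms. She may choose each arm using a shared random seed, all data from earlier rounds, and her own data from the current round. At the end of the round, a server broadcasts all observations. After the last round, it outputs an arm $\hat v$. The protocol is \emph{$\eps$-correct} if
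\[
\bP_\Theta(\hat v\text{ is $\eps$-optimal})\ge1/2\qquad\text{whenever }\|\Theta\|\le1 .
\]
Its \emph{exploration cost} is the total number of pulls. Its \emph{running time} is the sum over rounds of the largest number of pulls made by one agent. Both are measured in the worst case. A protocol is \emph{batched} if all arms of a round are fixed when the round starts. One agent with one round is a fully sequential learner, so a lower bound for general protocols has to account for local adaptivity.

\section{Lower Bound}

\begin{theorem}\label{thm:lb}
For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds. Let $k\ge1$ be an integer with $M\le\big(n^2/(PT)\big)^{k+1}$. Then every $\eps$-correct $(M,R,T)$-protocol satisfies
\[
\max\{MT,\,n^2\}\ \ge\ \frac{n^3}{P^2}\,\exp\big(-2(1+\eta)\rho Rk\big).
\]
\end{theorem}

\paragraph{Reading the bound}
Ignore the factors $P$. A sequential learner needs $n^2$ pulls, and estimating all of $\Theta$ in one round takes $n^3$. Suppose that the agents are polynomially faster than one learner, so that $T\le n^{2-\Omega(1)}$. Either $M>n^3$, or we can take $k$ constant. In both cases, $R=o(\log(n)/\sqrt\eps)$ forces $MT\ge n^{3-o(1)}$. So few rounds are hardly better than one.

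The proof, in Appendix~\ref{app:lb}, shows the run to an observer in a convenient order. The observer knows the seed and is given some exact information about the reward matrix.

\begin{lemma}\label{lem:serial}
Run a protocol with $R$ rounds of exactly $T$ pulls per agent on a symmetric matrix $Y$. Let $S\ge1$ and $k\ge1$ satisfy $M\le S^{k+1}$. Put $s=\lceil M/S\rceil$ and $J=Rk$, and assume $s,J<n$. Using independent randomness, the pulls can be revealed one at a time, in stages $j=0,\dots,J$, with the following properties.
\begin{enumerate}
\item[(a)] Each arm is determined by what was revealed before its reward.
\item[(b)] There are subspaces $\{0\}=E_0\subseteq\dots\subseteq E_J$, with orthogonal projections $\Pi_j$ and with $\dim E_j\le\dim E_{j-1}+s$. The space $E_j$ is determined before stage $j$, and that stage starts by revealing $Y\Pi_j$.
\item[(c)] Let $\Pi_j^\perp=I-\Pi_j$. Call a step of stage $j$ \emph{regular} if the sum $D$ of $vv^\top$ over all pulls up to and including that step satisfies $\|\Pi_j^\perp D\Pi_j^\perp\|\le17RST\ell$. With probability at least $1-4/n^2$, all steps are regular.
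\end{enumerate}
\end{lemma}

The agents are revealed in random cohorts whose sizes grow by a factor $S$. The directions that one cohort explores heavily can be read off the previous cohorts, however the agents adapt. Nested uniform sampling is used in a similar way for matrix approximation in \cite{cohen}.

\paragraph{Proof sketch}
We hide a spike $\lambda xx^\top$, with $\lambda\approx e^\rho$, in a Gaussian matrix. If $|\Pi_jx|\le\alpha$, then $Y\Pi_j$ carries at most about $n\lambda^2\alpha^2/2$ nats about $x$. By (c), the pulls add little to this. By concentration on the sphere, finding a small subspace with overlap $\alpha'$ requires about $n\alpha'^2/2$ nats. The overlap therefore grows by a factor of at most about $\lambda$ per stage, starting from about $\sqrt{s/n}$.

\paragraph{From the lower bound to an algorithm}
The proof suggests an iteration that gains a factor $e^\rho$ per step, which is the Chebyshev iteration. It also suggests that one round may perform $k$ steps, even though no agent can compute a single product $\Theta y$ accurately. This is possible because a product of independent unbiased estimates is unbiased, so the server can average out the local errors.

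\section{A Near-Optimal Algorithm for Best-Arm Identification}\label{sec:alg}

Algorithm~\ref{alg} is a distributed form of the noisy power method with Chebyshev acceleration and blocks \cite{hardt,musco,xu,huang}. It accesses $\Theta$ by polarization. For a unit vector $u$ and a basis vector $e_i$, let $X_\pm$ be rewards of the arms $(u\pm e_i)/|u\pm e_i|$. Then
\begin{equation}\label{eq:polar}
\tfrac14\big(|u+e_i|^2X_+-|u-e_i|^2X_-\big)
\end{equation}
is Gaussian with mean $(\Theta u)_i$ and variance at most $1$. A term with coefficient zero is omitted. For a general vector $y$, we apply this to $y/|y|$ and multiply by $|y|$.

Fix $\eta\in(0,1)$ and put
\[
\rho_1=(1-\eta)\rho,\quad \eps_1=2\tanh^2(\rho_1/2),\quad \zeta=\frac{\eps-\eps_1}3,\quad H=\frac{10J_0}{\sqrt\zeta},\quad\gamma=\frac1{200J_0^2}.
\]
Here $\zeta=\Omega(\eta\eps)$, and $J_0=O_\eta(\log(n/\eps)/\sqrt\eps)$ is a positive integer with $e^{2\rho_1J_0}\ge(200H)^2n$. For a guess $\theta\in[-2,1]$, let $A=I+2(\Theta-\theta I)/(2-\eps_1)$, so that $\|A\|\le7$. The algorithm computes $n\times s$ matrices satisfying
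\begin{equation}\label{eq:rec}
V_{j+1}=2AV_j-V_{j-1}+\Xi_j,
\end{equation}
where $\Xi_j$ is the estimation error. The guess is \emph{good} if $\eps_1\le\lmax(\Theta)-\theta\le\eps_1+\zeta$.

\begin{algorithm}[t]
\caption{Collaborative Chebyshev Iteration (one run)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} guess $\theta$, block size $s$, local depth $k$, number of steps $J\le J_0$
\STATE Set $j\gets0$ and $V_{-1}\gets0$, and draw $V_0$ with independent $\mathcal N(0,1/n)$ entries
\WHILE{$j<J$ and all iterates so far have operator norm less than $H$}
\STATE The server broadcasts $V_{j-1}$ and $V_j$, and sets $k'\gets\min\{k,J-j\}$
\STATE \emph{Batched variant ($k=1$):} the agents share the pulls needed to estimate every entry of $\Theta V_j$, and the server forms $V_{j+1}$
\STATE \emph{Local variant ($s=1$):} each agent performs $k'$ steps of \eqref{eq:rec} on her own copy, using her own estimates, and the server averages the copies to get $V_{j+1},\dots,V_{j+k'}$
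\STATE $j\gets j+k'$
\ENDWHILE
\STATE \textbf{Output:} a top left singular vector of the first $V_i$ with $\|V_i\|\ge H$ (any arm if there is none)
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cheb}
Let $\theta$ be good, let $x$ be a top unit eigenvector of $\Theta$, and let $e^{2\rho_1J}\ge(200H)^2n/s$. Assume that $\|V_0\|\le3$ and $|V_0^\top x|\ge\sqrt{s/n}/100$. Assume also that
\begin{equation}\label{eq:noise}
\|\Xi_j\|\le\gamma\quad\text{and}\quad|\Xi_j^\top x|\le\gamma\sqrt{s/n}\qquad\text{for all $j<J$ with }\max_{i\le j}\|V_i\|<H .
\end{equation}
Then the run outputs an $(\eps-\zeta)$-optimal arm.
\end{lemma}

\begin{proof}
Let $U_j$ be the Chebyshev polynomials of the second kind. Solving \eqref{eq:rec} gives
\[
V_j=U_j(A)V_0+\sum_{i<j}U_{j-1-i}(A)\Xi_i .
\]
The eigenvalue $a$ of $A$ at $x$ is at least $(2+\eps_1)/(2-\eps_1)=\cosh\rho_1$. Hence $U_j(a)$ increases with $j$ and is at least $e^{\rho_1j}$. If no iterate reached norm $H$, we would get the contradiction
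\[
|V_J^\top x|\ge U_J(a)\sqrt{s/n}\,(1/100-J\gamma)\ge e^{\rho_1J}\sqrt{s/n}/200\ge H .
\]
So let $V_i$ be the first iterate of norm at least $H$. Let $\Pi$ project on the eigenvectors of $\Theta$ with eigenvalue at most $\theta$. Since $\theta\le1-\eps_1$, the corresponding eigenvalues of $A$ lie in $[-1,1]$, where $|U_j|\le j+1$. Thus $\|\Pi V_i\|\le3(J_0+1)+J_0^2\gamma\le7J_0$. The output $v$ therefore satisfies $|\Pi v|^2\le(7J_0/H)^2\le\zeta/2$. Its gap is at most $\eps_1+\zeta+2|\Pi v|^2\le\eps-\zeta$.
\end{proof}

The full algorithm performs $\lceil\log_2(2n)\rceil$ independent runs in parallel for every $\theta\in\zeta\mathbb Z\cap[-2,1]$. A last round estimates the reward of each output to within $\zeta/2$ and selects the best one.

\begin{theorem}\label{thm:ub}
For every $\eta\in(0,1)$ there is a constant $C$ such that, in each case below, some $(M,R,T)$-protocol outputs an $\eps$-optimal arm with probability at least $1-1/n$ whenever $\|\Theta\|\le1$.
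\begin{enumerate}
\item[(i)] $MT\ge P\max\{n^2,\ n^3e^{-2(1-\eta)\rho R}\}$. The protocol is then batched, and its exploration cost is at most the right-hand side.
\item[(ii)] For some integer $k\ge1$, we have $2k\le T\le n^2$, $M\ge(Pn^2/T)^k$ and $e^{2(1-\eta)\rho(R-1)k}\ge Pn$.
\end{enumerate}
In both cases the protocol uses at most $\min\{R,P\}$ rounds.
\end{theorem}

It remains to verify \eqref{eq:noise}. This is done in Appendix~\ref{app:ub}, which also proves the next two corollaries.

\paragraph{Discussion}
For batched protocols, the two theorems agree in the exponent.

\begin{corollary}\label{cor:batch}
Let $n\to\infty$ with $\eps=n^{-o(1)}$. Uniformly in $R\ge1$, the least exploration cost of an $\eps$-correct batched protocol with $R$ rounds is $n^{o(1)}\max\{n^2,\ n^3e^{-2\rho R}\}$.
\end{corollary}

\paragraph{On the speedup}
Let $t^\star(M,R)$ be the least running time of an $\eps$-correct protocol with $M$ agents and $R$ rounds.

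\begin{corollary}\label{cor:speed}
There are absolute constants $c,C>0$ such that the following holds for large $n$, $\eps\ge n^{-c}$ and $M\le\sqrt n$. With $\varphi=\min\{1,R\sqrt\eps/\log n\}$,
\[
P^{-1}n^2M^{-\min\{1,24\varphi\}}\ \le\ t^\star(M,R)\ \le\ Pn^2M^{-c\varphi}.
\]
Moreover, $t^\star(M,R)\le Pn^2/M$ when $R\ge\log(n)/\sqrt\eps$.
\end{corollary}

For constant $\eps$, any constant number of rounds thus gives only a polylogarithmic speedup. With unstructured arms, a single communication already gives about $\sqrt M$.

\paragraph{Typical instances}
The difficulty does not require a planted spike. Let $Z=(G+G^\top)/\sqrt{2n}$, where $G$ has independent standard normal entries. This is the centered Gaussian vector in $\Sym$ with covariance $(2/n)I$. For $\Theta=Z/2$, the best mean reward tends to $1$, and the trade-off can be computed exactly (Appendix~\ref{app:ext}).

\begin{theorem}\label{thm:bayes}
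Fix integers $R,k\ge1$ and $c>0$. Let $n\to\infty$ with $T\ge2k$, $MT\le n^{3-c}$ and
\[
n^{c}(n^2/T)^k\le M\le n^{-c}(n^2/T)^{k+1}.
\]
For $\Theta=Z/2$, the supremum of $\E[\hat v^\top\Theta\hat v]$ over $(M,R,T)$-protocols converges to $\cos\frac{\pi}{Rk+2}$.
\end{theorem}

\begin{remark}\label{rem:net}
The separation persists with finitely many arms. Rounding the arms to a net of mesh $\omega$ changes each mean by at most $2\omega$. By Pinsker's inequality, it changes the law of a run with $B$ pulls by at most $\omega\sqrt B$ in total variation. Hence $K=e^{O(n\log n)}$ arms suffice in Corollary~\ref{cor:batch}, and $o(\log(n)/\sqrt\eps)$ batches then lose a factor $(\log K)^{1-o(1)}$. The factor $\log K$ in the analysis of phased elimination is thus a real price of using few rounds.
\end{remark}

\section{Regret Bounds}

Now every agent pulls one arm at each time $t\le T$. The regret is the expected sum of $\lmax(\Theta)-v^\top\Theta v$ over all $MT$ pulls. Any agent may trigger a communication at any time, upon which all data are shared. Let $\mathcal R^\star(M,R,T)$ be the minimax regret over $\|\Theta\|\le1$ when at most $R$ communications are allowed.

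\begin{theorem}\label{thm:regret}
Fix $a>0$ and $b\in(0,2)$ with $2<a+b<3$, and let $M=\lceil n^a\rceil$ and $T=\lceil n^b\rceil$. There is $c>0$ such that, for large $n$ and all $1\le R\le n^c$,
\[
\mathcal R^\star(M,R,T)=\Theta\Big(MT\min\Big\{1,\frac{\log^2n}{R^2}\Big\}\Big).
\]
All constants depend only on $a$ and $b$. In particular, every algorithm with $d^{o(1)}$ communications has worst-case regret $d^{\Omega(1)}$ times the minimax regret under full communication.
\end{theorem}

\begin{proof}
Take $\eta=1/2$. Below we have $\eps\ge n^{-2c}$ for large $n$, so $P$ is at most an arbitrarily small power of $n$ when $c$ is small.

For the lower bound, we simulate the algorithm by an $(M,R+1,T)$-protocol. In each round, every agent continues to the horizon as if nobody had triggered a communication. The server then finds the first trigger and discards the later data. It finally outputs one of the $MT$ retained arms, uniformly at random. Let $k=\lceil2a/(2-b)\rceil$, which meets the hypothesis of Theorem~\ref{thm:lb}, and let $\eps=c_1\min\{1,\log^2(n)/R^2\}$. Then $3\rho(R+1)k\le12k\sqrt{c_1}\log n$. Since $a+b<3$, the conclusion of Theorem~\ref{thm:lb} fails for small $c_1$ and $c$. On some instance, the output is therefore not $\eps$-optimal with probability at least $1/2$. The regret on that instance is at least $\eps MT/2$.

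For the upper bound, $2MT$ suffices if $R\le\log n$. Otherwise let $\eps=\log^2(n)/R^2$, so that $n^3e^{-\rho R}\le n^2$. Run the protocol of Theorem~\ref{thm:ub}(i) with rounds of length $\lceil Pn^2/M\rceil$, and then play its output. Exploration lasts at most $P\lceil Pn^2/M\rceil\le\eps T$ steps, because $a+b>2$ and $b>0$. The regret is at most $(3\eps+2/n)MT$.
\end{proof}

\section{Conclusion}

Logarithmic communication does not suffice for near-optimal learning in linear bandits. On the rank-one problem, the achievable error decays like $R^{-2}$ with the number of rounds, whereas phased elimination would suggest $2^{-R}$. Our hard instances use exponentially many arms, so they do not conflict with the guarantees of \cite{reda,fiez,du}. Our worst-case identification bounds match only up to factors polynomial in $\log(n)/\eps$, and the exponent in Corollary~\ref{cor:speed} is determined only up to a constant. We have not determined the largest power of $d$ that the number of rounds may need to reach.

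\appendix

\section{Proof of the Lower Bound}\label{app:lb}

Besides Gaussian concentration, we use four standard facts.
\begin{enumerate}
\item[(F1)] Let $\mathcal A$ be a subset of the unit sphere of $\mathbb R^n$ of measure at least $1/2$. A uniform point lies within distance $r$ of $\mathcal A$ with probability at least $1-e^{-(n-2)r^2/2}$ \cite{ledoux}.
\item[(F2)] Let $(X_i)$ be a finite adapted sequence of symmetric $n\times n$ matrices. Suppose $\log\E[e^{X_i}\mid\mathcal F_{i-1}]\preceq\Psi_i$. Then $\bP\big(\lmax(\sum_i(X_i-\Psi_i))\ge\ell\big)\le ne^{-\ell}$ \cite{tropp11}.
\item[(F3)] For fixed $n\times d$ matrices $C_i$ and independent standard normals $g_i$, we have $\E\|\sum_ig_iC_i\|\le\sqrt{2\nu\log(n+d)}$, where $\nu=\max\{\|\sum_iC_iC_i^\top\|,\|\sum_iC_i^\top C_i\|\}$ \cite[Theorem~4.1.1]{tropp15}.
\item[(F4)] An $n\times s$ standard Gaussian matrix has expected norm at most $\sqrt n+\sqrt s$ \cite{ds}. By Jensen's inequality, decreasing the covariance of a centered Gaussian vector cannot increase the expectation of any norm.
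\end{enumerate}

\subsection{Ordering the Pulls: Proof of Lemma~\ref{lem:serial}}

In each round, give each agent an independent level in $\{0,\dots,k\}$, with $\bP(\text{level}\le i)=p_i:=S^{i-k}$. The observer knows the levels, and the protocol does not use them. Reveal the rounds in order. Within a round, reveal the agents by increasing level, and the pulls of each agent in their own order. An agent's arms do not depend on other agents' data from the same round, so (a) holds.

Fix a round. Let $D_m$ be the sum of $vv^\top$ over the pulls of agent $m$ in this round. Let $D^{(i)}$ be the sum of the $D_m$ over agents of level at most $i$. Just before each level $i\ge1$, open a new stage, and enlarge the current subspace by the top $s$ eigenvectors of $D^{(i-1)}$. This gives (b).

Condition on the run, so that only the levels are random. We have $0\preceq D_m/T\preceq I$. For a Bernoulli variable $\beta$ with mean $p$, it follows that
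\[
\log\E e^{\beta D_m/T}\preceq2pD_m/T,\qquad\log\E e^{-\beta D_m/T}\preceq-pD_m/(2T).
\]
By (F2), outside probability $2R(k+1)ne^{-\ell}\le4/n^2$, all rounds and levels satisfy
\[
D^{(i)}\preceq2p_iD^{(k)}+T\ell I,\qquad p_iD^{(k)}\preceq2D^{(i)}+2T\ell I .
\]
Since $\tr D^{(k)}=MT$, we get $\|D^{(0)}\|\le2S^{-k}MT+T\ell\le3ST\ell$. For $i\ge1$, the $(s+1)$-th largest eigenvalue of $D^{(i-1)}$ is at most $2p_{i-1}MT/s+T\ell\le3T\ell$. Also $D^{(i)}\preceq4SD^{(i-1)}+5ST\ell I$. The compression of $D^{(i)}$ to the complement of the enlarged subspace therefore has norm at most $17ST\ell$. Later enlargements can only decrease this norm. Summing over at most $R$ rounds gives (c). \qed

\subsection{The Observer's Posterior}\label{app:post}

Let $x$ be uniform on the sphere and independent of $Z$. Under $\bP_0$ let $Y=Z$, and under $\bP_1$ let $Y=Z+\lambda xx^\top$. A \emph{step} reveals either one reward or one block $Y\Pi_j$. Let $\mathcal F_t$ be generated by $x$, the seed, the levels and the first $t$ steps.

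Each step is a linear Gaussian observation whose design is a function of the past. Under $\bP_0$, the law of $Y$ given $\mathcal F_t$ is therefore Gaussian, with a mean $\hat Y_t$ and a covariance $(2/n)(I-Q_t)$. The operators $0\preceq Q_t\preceq I$ increase with $t$, and $Q_t$ is determined before step $t$.

During stage $j$, the component of $Y$ orthogonal to $\Sym_j:=\Pi_j^\perp\Sym\,\Pi_j^\perp$ is known. Thus $Q_t$ is the projection on the complement of $\Sym_j$, plus
\[
Q_t^\perp=\mathcal J_t(I+\mathcal J_t)^{-1}\preceq\mathcal J_t,\qquad\text{where }\ \mathcal J_t=\frac2n\sum(ww^\top)\otimes(ww^\top).
\]
The sum runs over $w=\Pi_j^\perp v$, for the pulls $v$ up to step $t$.

For symmetric matrices, $\sum B_a\otimes B_a\preceq\sum C_b\otimes C_b$ implies $\sum B_a^2\preceq\sum C_b^2$. To see this, evaluate both quadratic forms at $(ue_i^\top+e_iu^\top)/2$ and sum over $i$. Writing $Q_t^\perp=\sum_aB_a\otimes B_a$, we obtain at every regular step
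\begin{equation}\label{eq:spread}
\Big\|\sum_aB_a^2\Big\|\le\tau n,\quad\text{where }\tau:=\frac{34RST\ell}{n^2},\qquad\text{and}\qquad\tr Q_t^\perp\le\frac{2RMT}n .
\end{equation}
Finally, let $q_t:=\|xx^\top\|_{Q_t}$. The component of $xx^\top$ orthogonal to $\Sym_j$ has squared norm $1-|\Pi_j^\perp x|^4\le2|\Pi_jx|^2$. Hence
\begin{equation}\label{eq:q}
q_t\le\sqrt2\,|\Pi_jx|+\|xx^\top\|_{Q_t^\perp}.
\end{equation}

\begin{lemma}\label{lem:change}
Let $\sigma$ be a bounded stopping time, $u>0$, and $\mathcal B\in\mathcal F_\sigma$ an event on which $q_\sigma\le u$. If $\bP_0(\mathcal B)\le\exp\big(-(\lambda u\sqrt n/2+\sqrt\ell)^2\big)$, then $\bP_1(\mathcal B)\le e^{-\ell}$.
\end{lemma}

\begin{proof}
The density of $\bP_1$ with respect to $\bP_0$ is $\exp(n\lambda x^\top Yx/2-n\lambda^2/4)$. Its conditional expectation given $\mathcal F_t$ is the mean-one martingale
\[
L_t(\lambda)=\exp\big(n\lambda x^\top\hat Y_tx/2-n\lambda^2q_t^2/4\big).
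\]
Put $a=\lambda u\sqrt n/2$, $b=a+\sqrt\ell$ and $p=b/a$. On $\mathcal B$ we have $L_\sigma(\lambda)^p\le L_\sigma(p\lambda)e^{a^2p(p-1)}$. H\"older's inequality gives
\[
\bP_1(\mathcal B)\le e^{a^2(p-1)}\,\bP_0(\mathcal B)^{1-1/p}\le e^{a(b-a)-b(b-a)}=e^{-\ell}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

Suppose that the stated inequality fails. We show that the protocol is not $\eps$-correct. Pad it with ignored pulls so that Lemma~\ref{lem:serial} applies with $S=n^2/(PT)$. Put
\[
\lambda=e^{(1+\eta/2)\rho},\quad\kappa=\frac{\eta\rho}6,\quad\Lambda=\lambda(1+\kappa)^3,\quad\iota=\sqrt{\frac{Js+\ell}n},\quad\alpha_j=\frac{20\iota}\kappa\Lambda^j .
\]
Then $\Lambda\le e^{(1+\eta)\rho}\le e^4$ and $s\le2P\max\{MT,n^2\}/n^2$. The failure of the inequality thus gives
\[
n>P^2,\qquad J\le\frac{\log n}\rho,\qquad\frac{\Lambda^{2J}s}n\le\frac2P .
\]
Hence $\alpha_{J+1}^2\le800\Lambda^2(J+\ell)/(\kappa^2P)$, while $\tau=34R\ell/P\ge1/n$. For $C$ large enough, we therefore have $s,J<n$ and
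\begin{equation}\label{eq:small}
\sqrt{\frac n{n-2}}\le1+\kappa,\qquad16\Lambda\sqrt{\tau\ell}\le\frac\kappa3,\qquad\Lambda\alpha_{J+1}\le\frac\kappa3 .
\end{equation}

\paragraph{Step 1: the output is almost orthogonal to the spike.}
Consider any protocol with these parameters, run on $Y$. Let $E_{J+1}$ be the span of $E_J$ and $\hat v$. Set
\[
u_j=\sqrt2(1+\kappa)\alpha_j,\qquad r_j=\lambda(1+\kappa)^2\alpha_j+2\sqrt{\ell/n}.
\]
By \eqref{eq:small} and $\kappa\alpha_j\ge20\iota$,
\begin{equation}\label{eq:r}
\frac{(n-2)r_j^2}2\ge\Big(\frac{\lambda u_j\sqrt n}2+\sqrt\ell\Big)^2,\qquad\sqrt2\,\iota+r_j\le\alpha_{j+1}.
\end{equation}
We follow the run until one of three things first happens.
\begin{enumerate}
\item A step is not regular.
\item A new subspace has $|\Pi_{j+1}x|>\alpha_{j+1}$, for some $j\le J$.
\item A regular step $t$ of some stage $j$ has $q_t>u_j$.
\end{enumerate}
The first has probability at most $4/n^2$. We bound the other two for each fixed $j$.

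The second is decided at the end of stage $j$, when $q_t\le u_j$. Under $\bP_0$, the space $E_{j+1}$ is independent of $x$ and has dimension at most $n\iota^2$. By Markov's inequality, $|\Pi_{j+1}y|\le\sqrt2\iota$ on at least half of the sphere. By (F1) and \eqref{eq:r}, the event has $\bP_0$-probability at most $e^{-(n-2)r_j^2/2}$. By Lemma~\ref{lem:change}, its $\bP_1$-probability is at most $e^{-\ell}$.

The third is decided at time $t-1$, when $q_{t-1}\le u_j$. Since $|\Pi_jx|\le\alpha_j$, inequality \eqref{eq:q} shows that it implies $\|xx^\top\|_{Q_t^\perp}>\kappa\alpha_j$. The operator $Q_t^\perp$ increases within a stage. So the same inequality holds for its value $Q$ at the last regular step of stage $j$. Under $\bP_0$, this $Q$ is independent of $x$. It satisfies \eqref{eq:spread}, and in particular $\tr Q\le Jsn$. By Lemma~\ref{lem:chaos} below and \eqref{eq:small}, outside $\bP_0$-probability $e^{-(n-2)r_j^2/2}$,
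\[
\|xx^\top\|_Q\le3\iota+16\alpha_{j+1}\sqrt{\tau\ell}+\alpha_{j+1}^2\le\kappa\alpha_j .
\]
Lemma~\ref{lem:change} again bounds the $\bP_1$-probability by $e^{-\ell}$. Summing over $j$,
\begin{equation}\label{eq:overlap}
\bP_1\big(|\langle\hat v,x\rangle|>\alpha_{J+1}\big)\le4/n^2+2(J+1)e^{-\ell}\le1/n .
\end{equation}

\paragraph{Step 2: such an output is not $\eps$-optimal.}
Let $\mu=\lambda+1/\lambda$, and let $z$ be as in Lemma~\ref{lem:spec} below. Define $\Theta=aY+bI$, where $y\mapsto ay+b$ is the increasing affine map from $[-2-z,\mu+z]$ onto $[-1,1]$. Then $a=2/(\mu+2+2z)\le1/2$. A reward for $\Theta$ can be simulated from a reward for $Y$ by applying this map and adding noise. So \eqref{eq:overlap} applies to our protocol run on $\Theta$.

By \eqref{eq:overlap} and Lemma~\ref{lem:spec}, with probability at least $1-2/n$ we have $\|\Theta\|\le1$ and
\[
\lmax(\Theta)-\hat v^\top\Theta\hat v\ge a\big(\mu-2-2z-\lambda\alpha_{J+1}^2\big)\ge2\,\frac{\mu-2}{\mu+2}-2z-\lambda\alpha_{J+1}^2 .
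\]
The first term on the right equals $2\tanh^2((1+\eta/2)\rho/2)$. This is at least $\eps+c\eta\eps$ for an absolute $c>0$. Since $n>P^2$, the other two terms total less than $c\eta\eps$ when $C$ is large. By averaging, the protocol fails with probability at least $1-2/n>1/2$ on some $\Theta$ with $\|\Theta\|\le1$. \qed

\section{Proof of Theorem~\ref{thm:ub} and Its Corollaries}\label{app:ub}

In this section, $\poly$ denotes a quantity bounded by a power of $\eps^{-1}\log n$ that depends only on $\eta$. We may assume $k\le J_0$, and we take $k=1$ in case (i). Let
\[
J=\min\{J_0,(R-1)k\},\qquad s=\big\lceil(200H)^2ne^{-2\rho_1J}\big\rceil .
\]
In case (i), $n^2s\le\poly\cdot\max\{n^2,n^3e^{-2\rho_1R}\}$. In case (ii), $s=1$ once $P\ge(200H)^2$.

If $s>n$, we use a single round instead of Algorithm~\ref{alg}. Estimate each entry of $\Theta$ from $O(n/\eps^2)$ copies of \eqref{eq:polar}. By (F4) and Gaussian concentration, the error has norm at most $\eps/2$ with probability at least $1-1/n$. Maximizing the estimated reward then succeeds, at a cost of $\poly\cdot n^2s$.

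Now let $s\le n$. The conditions on $V_0$ in Lemma~\ref{lem:cheb} fail with probability at most $e^{-n/2}+\sqrt e/100<1/4$. Here we used the bound $\bP(\chi_s^2\le ts)\le\sqrt{et}$. We show below that \eqref{eq:noise} fails with probability at most $1/10$. A run with a good guess then succeeds with probability at least $1/2$. The grid contains a good guess, so some run succeeds outside probability $1/(2n)$. There are $\poly$ runs, and $\poly$ pulls make the final selection accurate outside probability $1/(2n)$. At most $J_0+1$ rounds are used.

\paragraph{Case (i).}
Estimate each entry of $\Theta V_j$ from $b$ copies of \eqref{eq:polar}. Given the past, $\Xi_j$ has independent centered Gaussian entries of variance at most $16H^2/b$. By (F4), $\E\|\Xi_j\|\le8H\sqrt{n/b}$. Also $\E|\Xi_j^\top x|\le4H\sqrt{s/b}$. By Markov's inequality, \eqref{eq:noise} fails with probability at most $12J_0H\sqrt{n/b}/\gamma$. This is at most $1/10$ for some $b=\poly\cdot n$. The total cost is $\poly\cdot n^2s$, and the pulls of each round can be split evenly among the agents.

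\paragraph{Case (ii).}
Split the agents evenly among the runs, with $m$ agents per run, and let $b=\lfloor T/(2k)\rfloor$. To estimate $\Theta y$, an agent draws a uniform index $i$ and multiplies \eqref{eq:polar} by $n|y|e_i$. She averages $b$ independent copies. The estimate is unbiased, and its covariance is at most $(2n/b)|y|^2I$.

Her local iterates thus satisfy $y_{j+1}=2Ay_j-y_{j-1}+\xi_j$. Given her past, $\xi_j$ is centered with covariance at most $(32n/b)|y_j|^2I$. Condition on the start of the round. Then
\[
\E|y_{j+1}|^2\le\Gamma\max\{\E|y_j|^2,\E|y_{j-1}|^2\},\qquad\text{where }\ \Gamma:=225+\frac{32n^2}b\le\frac{353kn^2}T .
\]
Both starting vectors have norm less than $H$. So each of the at most $k$ errors in the round satisfies $\E[\xi_j\xi_j^\top]\preceq\Gamma^kH^2I/n$.

By linearity, the averaged iterates satisfy \eqref{eq:rec}, where $\Xi_j$ is the average of $m$ conditionally independent centered errors. Hence
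\begin{equation}\label{eq:avg}
\E[\Xi_j\Xi_j^\top]\preceq\frac{\Gamma^kH^2}{mn}I .
\end{equation}
By Markov's inequality, \eqref{eq:noise} fails with probability at most $2J_0\Gamma^kH^2/(m\gamma^2)$. Since $k\le J_0$ and $M\ge(Pn^2/T)^k$, this is at most $1/10$ for large $C$. \qed

\paragraph{A single agent.}
Apply Theorem~\ref{thm:lb} with $M=R=k=1$. When $P^2<e^{-8}n$, it shows that a sequential learner needs more than $n^2/P$ pulls. One agent can simulate any protocol, so this bound holds for every exploration cost. Conversely, one agent succeeds with $Pn^2$ pulls by simulating Theorem~\ref{thm:ub}(i) with large $R$.

\paragraph{Proof of Corollary~\ref{cor:batch}.}
For fixed $\eta$ we have $P=n^{o(1)}$. A batched protocol with cost $B\le n^3$ is a $(B,R,1)$-protocol, to which Theorem~\ref{thm:lb} applies with $k=1$. Together with $B\ge n^2/P$, this gives $B\ge P^{-3}\max\{n^2,n^3e^{-2(1+\eta)\rho R}\}$. Theorem~\ref{thm:ub}(i) matches this within a factor $n^{O(\eta)+o(1)}$, and $\eta$ is arbitrary. \qed

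\paragraph{Proof of Corollary~\ref{cor:speed}.}
Take $\eta=1/2$, and take $c$ small enough that $P\le n^{1/10}$. For the lower bound, let $T=t^\star(M,R)$, which we may assume is at most $n^2$. Let $k=\lfloor\log(n)/(24R\sqrt\eps)\rfloor$. If $k\ge1$, the conclusion of Theorem~\ref{thm:lb} would give $n^{5/2}\ge n^{11/4}/P^2$, which is false. So its hypothesis fails, and $T\ge n^2M^{-1/(k+1)}/P$. If $k=0$, the same inequality follows from the single-agent bound. Finally, $1/(k+1)\le\min\{1,24\varphi\}$.

For the upper bound with $R=1$, we have $M^\varphi=O(1)$, and one agent suffices. For $R\ge2$, let $k=\lceil2\log(n)/((R-1)\sqrt\eps)\rceil$, so that $1/k\ge\varphi/5$. Let $T=\lceil Pn^2M^{-1/k}\rceil$. If $T\le n^2$, Theorem~\ref{thm:ub}(ii) gives running time at most $PT$. Otherwise one agent finishes in time $Pn^2\le PT$. The last claim follows from Theorem~\ref{thm:ub}(i). In each case we conclude by enlarging $C$. \qed

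\section{Supplementary Lemmas and Proofs}

\begin{lemma}\label{lem:chaos}
Let $Q=\sum_{a=1}^dB_a\otimes B_a\preceq I$ satisfy $\|\sum_aB_a^2\|\le\tau n$, with $\tau\ge1/n$. Let $x$ be uniform on the sphere. With probability at least $1-e^{-(n-2)r^2/2}$,
\[
\|xx^\top\|_Q\le\frac{2\sqrt{n+2\tr Q}}n+16r\sqrt{\tau\ell}+r^2 .
\]
\end{lemma}

\begin{proof}
Let $y$ be uniform on the sphere. Since $\sum_a(\tr B_a)^2=\|I\|_Q^2\le n$,
\begin{equation}\label{eq:second}
\E\|yy^\top\|_Q^2=\sum_a\frac{(\tr B_a)^2+2\tr B_a^2}{n(n+2)}\le\frac{n+2\tr Q}{n^2}.
\end{equation}
Let $F(y)$ be the $n\times d$ matrix with columns $B_ay$. Then $\sum_iF(e_i)F(e_i)^\top=\sum_aB_a^2$. Also $\sum_iF(e_i)^\top F(e_i)$ is the Gram matrix of the $B_a$, whose norm is $\|Q\|\le1$. By (F3), a standard Gaussian vector $g$ satisfies $\E\|F(g)\|\le\sqrt{2\tau n\ell}$. Its length is independent of its direction, and $\E|g|\ge\sqrt{n/2}$. Hence $\E\|F(y)\|\le2\sqrt{\tau\ell}$.

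By Markov's inequality, at least half of the sphere satisfies both $\|yy^\top\|_Q\le2\sqrt{n+2\tr Q}/n$ and $\|F(y)\|\le8\sqrt{\tau\ell}$. By (F1), with the stated probability we can write $x=y+e$ with such a $y$ and $|e|\le r$. Then
\[
\|xx^\top\|_Q\le\|yy^\top\|_Q+2|F(y)^\top e|+|e|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:spec}
Let $\lambda>1$, $|x|=1$ and $Y=Z+\lambda xx^\top$. Assume that $z:=4\sqrt{\ell/n}+1/(n(\lambda-1))$ is less than $2$. With probability at least $1-4e^{-\ell}$, we have $\|Z\|\le2+z$ and $|\lmax(Y)-\lambda-1/\lambda|\le z$.
\end{lemma}

\begin{proof}
This is a finite-size form of a classical fact. A $1$-Lipschitz function of $Z$ exceeds its mean by $2\sqrt{\ell/n}$ with probability at most $e^{-\ell}$, so it suffices to bound expectations.

Let $g$ be a standard Gaussian vector. The increments of $v^\top Zv$ have variance at most that of the increments of $2\langle g,v\rangle/\sqrt n$. The Sudakov--Fernique inequality gives $\E\lmax(\pm Z)\le2$ and
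\[
\E\lmax(Y)\le\E\max_{t\in[0,1]}\Big(\lambda(1-t^2)+\frac{2t|g|+2|\langle g,x\rangle|}{\sqrt n}\Big)\le\lambda+\frac1\lambda+\frac2{\sqrt n}.
\]

For the other direction, apply the Householder reduction started at $x$ \cite{de}. It gives an orthonormal basis with first vector $x$ in which $Z$ is tridiagonal. The diagonal entries are centered. The entry $(i,i+1)$ has the law of $\chi_{n-i}/\sqrt n$, whose mean is at least $1-(i+1)/n$. Let $w_i=\sqrt{1-\lambda^{-2}}\,\lambda^{1-i}$. The vector with coordinates $w_1,\dots,w_n$ has length at most $1$, so
\[
\E\max\{\lmax(Y),0\}\ge\lambda w_1^2+\frac2\lambda\sum_{i=1}^\infty w_i^2\Big(1-\frac{i+1}n\Big)\ge\lambda+\frac1\lambda-\frac4n-\frac1{n(\lambda-1)} .
\]
Extending the sum to infinity only added negative terms.
\end{proof}

\section{Extension to Gaussian Priors and Arbitrary Measurements}\label{app:ext}

\subsection{Proof of Theorem~\ref{thm:bayes}}

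Let $J=Rk$, which is fixed.

\paragraph{No protocol does better.}
We may let the agents observe $Y=Z$, since this allows them to simulate rewards for $Z/2$. Apply Lemma~\ref{lem:serial} with $S=n^{2-c/(k+1)}/T$. Then $s=o(n)$ and $\tau\ell=o(1)$. We work under $\bP_0$, in the notation of Appendix~\ref{app:post}. Let $\hat Y^{(j)}$ be the posterior mean at the end of stage $j$, and let $N_j=\Pi_j^\perp\hat Y^{(j)}\Pi_j^\perp$.

We first show that $\E\|N_j\|=o(1)$. Split the block observation of stage $j$ into scalar observations. During this stage, each increment of $\Pi_j^\perp\hat Y_t\Pi_j^\perp$ has the form $g_tC_t$, with $g_t$ conditionally standard normal and $C_t$ predictable. The sum $\sum_tC_t\otimes C_t$ is the decrease of the posterior covariance, compressed to $\Sym_j$. It is therefore at most $(2/n)Q_t^\perp$, evaluated at the end of the stage. By \eqref{eq:spread}, $\sum_tC_t^2\preceq2\tau I$ when all steps are regular.

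Apply (F2) to $\pm\beta g_tC_t$, with $\Psi_t=\beta^2C_t^2/2$ and $\beta=\sqrt{\ell/\tau}$. With probability $1-o(1)$, this gives $\|N_j\|\le\|N_{j-1}\|+2\sqrt{\tau\ell}$, where $N_{-1}=0$. Also $\E\|N_j\|^2\le\E\|Y\|^2=O(1)$. Hence $\E\|N_j\|=o(1)$.

Next let $\Delta_j=\Pi_j-\Pi_{j-1}$ and $Y_j=Y-\hat Y^{(j-1)}$, and define
\[
B=\sum_{j=1}^J\Pi_j^\perp Y_j\Delta_j .
\]
The matrix $Y\Pi_J$ is known at the end, so
\[
\hat Y^{(J)}=N_J+\sum_{j=1}^J\big(\Pi_j^\perp Y\Delta_j+\Delta_jY\Pi_j^\perp+\Delta_jY\Delta_j\big).
\]
Replacing $Y$ by $Y_j$ changes the $j$-th summand by at most $3\|N_{j-1}\|$ in norm. Given the data before stage $j$, the matrix $Y_j$ is centered Gaussian with covariance at most that of $Z$. By (F4), $\E\|\Delta_jY_j\Delta_j\|=O(\sqrt{s/n})$. It follows that $\E\|\hat Y^{(J)}-B-B^\top\|=o(1)$.

To bound $\|B\|$, write $\Delta_j=O_jO_j^\top$, where the $n\times s$ matrix $O_j$ holds an orthonormal basis padded with zero columns. Let $X_j=\Pi_j^\perp Y_jO_j$. Given the data before stage $j$, this matrix is centered Gaussian with covariance at most $I/n$, and it is revealed in stage $j$. Add to each $X_j$ a fresh centered Gaussian matrix that completes its conditional covariance to $I/n$. The resulting $n\times Js$ matrix has independent $\mathcal N(0,1/n)$ entries. Its conditional mean given $Y$ and all revealed data is $[X_1,\dots,X_J]$. By Jensen's inequality and (F4),
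\[
\E\|B\|\le\E\|[X_1,\dots,X_J]\|\le1+\sqrt{Js/n}.
\]

Finally, $B$ maps $E_{j-1}^\perp$ into $E_j^\perp$ and vanishes on $E_J^\perp$. Thus $B^{J+1}=0$. Haagerup and de la Harpe \cite{hh} proved that $B^m=0$ implies $|v^\top Bv|\le\|B\|\cos\frac\pi{m+1}$ for all unit $v$. Therefore
\[
\E[\hat v^\top\Theta\hat v]=\tfrac12\E[\hat v^\top\hat Y^{(J)}\hat v]\le\cos\frac\pi{J+2}+o(1).
\]

\paragraph{The value is attained.}
Run the local variant of Algorithm~\ref{alg} for $J$ steps, with $A=\Theta$, with all $M$ agents and with no stopping threshold. The event $\|\Theta\|\le2$ has probability $1-o(1)$. On this event, repeat the computation leading to \eqref{eq:avg} round by round. It shows that the iterates have bounded second moments and that $\E|\Xi_j|^2=O((n^2/T)^k/M)=o(1)$. Hence $|V_j-U_j(\Theta)V_0|\to0$ in probability.

By Wigner's theorem, for every polynomial $f$, the quantity $V_0^\top f(\Theta)V_0$ converges in probability to the integral of $f$ against the semicircle law on $[-1,1]$. The $U_j$ are orthonormal for this law, and $tU_j(t)=(U_{j+1}(t)+U_{j-1}(t))/2$. Let $\hat v$ be the normalization of
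\[
\sum_{j=0}^J\sin\Big(\frac{(j+1)\pi}{J+2}\Big)V_j .
\]
Then $\hat v^\top\Theta\hat v\to\cos\frac\pi{J+2}$ in probability. The expectation converges too, because $\E\|\Theta\|^2=O(1)$. \qed

\subsection{Arbitrary Linear Measurements}

\begin{theorem}\label{thm:sketch}
For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds. Suppose an $\eps$-correct algorithm makes at most $m$ noiseless measurements $\langle A,\Theta\rangle$, with arbitrary $A\in\Sym$, in $R$ adaptive batches. Then
\[
\max\{m,n\}\ge P^{-1}n^2e^{-2(1+\eta)\rho R}.
\]
Conversely, $P\max\{n,\ n^2e^{-2(1-\eta)\rho R}\}$ measurements suffice.
\end{theorem}

\begin{proof}
For the upper bound, run the protocol of Theorem~\ref{thm:ub}(i) with one exact measurement per estimated quantity.

For the lower bound, suppose that the inequality fails. Follow the proof of Theorem~\ref{thm:lb} with $J=R$ and $\iota^2=(m/n+\ell)/n$. Then $n>P$ and $\alpha_{R+1}^2\le\poly/P$. Each batch is now one step. The operator $Q_j$ is an orthogonal projection of rank at most $m$, determined before batch $j$, and Lemma~\ref{lem:change} holds unchanged.

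By \eqref{eq:second}, $\|yy^\top\|_{Q_{j+1}}\le2\iota$ on at least half of the sphere. This function of $y$ is $\sqrt2$-Lipschitz on the sphere. By \eqref{eq:r}, $2\iota+\sqrt2r_j\le u_{j+1}$. So (F1) and Lemma~\ref{lem:change} give
\[
\bP_1(q_j\le u_j\text{ and }q_{j+1}>u_{j+1})\le e^{-\ell}.
\]
In the same way, $q_R\le u_R$ and $|\langle\hat v,x\rangle|>\alpha_{R+1}$ hold together with probability at most $e^{-\ell}$. This proves \eqref{eq:overlap}, and Step~2 of that proof applies.
\end{proof}

\end{document}
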